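# UNIVERSAL PIECEWISE LINEAR REGRESSION: A SHORT DETERMINISTIC PROOF OF THE LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeitler, Singer and Kozat showed that the min-max regret of $p$-th order piecewise linear regression, with $J$ regions and outcomes bounded by $A_x$, is at least $(1-\epsilon)pJA_x^2\ln(n/J)-O(1)$. We prove this from one telescoping identity and a two-case argument, without probability and without solving the min-max game. Each outcome is placed at a fixed distance from a running average until that average leaves a small interval. If it ever does, the required regret has already been incurred. The constant is explicit, and the method also removes the assumption of concentric regions.

***Index Terms*—** Sequential regression, piecewise linear models, individual sequences, min-max regret, lower bounds

## 1. INTRODUCTION

Let $x^n$ be a sequence of outcomes and $y^n$ a sequence of observations, with $|x[t]|<A_x$, $|y[t]|<A_y$, and $y[t]=0$ for $t\le0$. A sequential regressor $q$ computes a real estimate $\tilde x_q[t]$ from $x^{t-1}$ and $y^t$, and then pays $(x[t]-\tilde x_q[t])^2$. Its regret is the excess of its total loss over that of the best piecewise linear regressor chosen in hindsight. Zeitler, Singer and Kozat [1] proved a logarithmic lower bound on this regret, and our purpose is to give a simpler proof.

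Two routes to such bounds are known. The first, due to Vovk [2] and followed in [1], draws binary outcomes with a beta-distributed bias and computes the expected loss of the Bayes estimator. Gaillard et al. [3] replace this computation by the van Trees inequality. The second route, due to Takimoto and Warmuth [4], solves the $N$-round game against constant predictors exactly. It leads to the backward recurrence $c_N=1/N$, $c_{k-1}=c_k+c_k^2$, whose sum must then be estimated. Bartlett et al. [5] extend this solution to regression under a condition on the observations. The proof below needs no prior, no estimation inequality and no nonlinear recurrence. The only sum to be estimated is harmonic.

Several ingredients are borrowed. Answering on the side of a shrunken average opposite to the prediction is the tactic of [4]. Steps of fixed size produce a harmonic sum in the quadratic game of Abernethy et al. [6], where the bound is on the gradients. Eqs. (6) and (11) rest on the standard identity for recursive ridge regression [7, 8], which we rederive. The splitting into regions and coordinates follows [1, 2]. What appears to be new is the stopping rule, which keeps the outcomes bounded and is paid for by the ridge penalty.

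## 2. PIECEWISE LINEAR REGRESSION AND THE KNOWN UPPER BOUND

The cube $[-A_y,A_y]^p$ is partitioned into known regions $\mathcal R_1,\dots,\mathcal R_J$. Write $\underline y[t]=[y[t],\dots,y[t-p+1]]^{\mathrm T}$, and let $s[t]=j$ when $\underline y[t]\in\mathcal R_j$. The min-max regret is

$$
V_n=\inf_q\sup_{x^n,y^n}\left\{\sum_{t=1}^n(x[t]-\tilde x_q[t])^2-\inf_{\underline w_1,\dots,\underline w_J\in\mathbb R^p}\sum_{t=1}^n\big(x[t]-\underline w_{s[t]}^{\mathrm T}\underline y[t]\big)^2\right\}. \tag{1}
$$

Randomization cannot help the regressor, since replacing each prediction by its mean does not increase the expected loss on any fixed pair of sequences.

When a penalty $\delta\|\underline w\|^2$ is added to the batch loss, the regressor of [9] has regret at most $pJA_x^2\ln(n/J)+O(1)$. This result explains the leading constant below, but is not used in the proofs.

## 3. LOWER BOUND FOR SCALAR REGRESSION

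Let $p=1$. As is implicit in [1, Eq. (19)], each region $\mathcal R_j$ is taken to contain a point $y_j$ with $0<|y_j|<A_y$.

**Theorem 1:** *For all $n\ge1$ and $0<\epsilon\le1$,*

$$
\frac{V_n}{n}\ \ge\ \frac{JA_x^2(1-\epsilon)}{n}\ln\left(\frac nJ\right)-\frac Gn,\qquad G=JA_x^2\ln\frac{54}{\epsilon^3}. \tag{2}
$$

This is Theorem 1 of [1], with an explicit $G$ and without the $O(1/n^2)$ term. For $\epsilon>1$ the statement in [1] is immediate, because $V_n\ge0$ (take all outcomes zero) and $(1-\epsilon)\ln(n/J)$ is bounded above.

### 3.1. Proof of the Theorem

By scaling, we take $A_x=1$ in all proofs. It suffices to treat a single region.

**Lemma:** *Let $N\ge0$ and $0<\epsilon\le1$. There is a rule that answers arbitrary real predictions $q_1,\dots,q_N$, one at a time, with outcomes $x_1,\dots,x_N\in(-1,1)$ such that, for some real $m$,*

$$
\rho:=\sum_{k=1}^N(x_k-q_k)^2-\sum_{k=1}^N(x_k-m)^2\ \ge\ (1-\epsilon)\ln(N+1)-\ln\frac{54}{\epsilon^3}. \tag{3}
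$$

To deduce the theorem, let $y[t]$ cycle through $y_1,\dots,y_J$, and answer the regressor with a separate copy of the rule in each region. The number $N$ of visits to any region satisfies $N+1>n/J$. In region $j$ the batch regressor can output any constant $m$, by taking $w_j=m/y_j$. Adding the $J$ inequalities (3) gives (2).

To prove the lemma, put $\eta=\epsilon/3$ and $a=(N+1)^\eta/\eta^3\ge1$. Starting from $m_0=0$, set

$$
x_k=m_{k-1}+d_k,\qquad m_k=m_{k-1}+\frac{d_k}{k+a}, \tag{4}
$$

where

$$
d_k=\begin{cases}
0 & \text{if } |m_{k-1}|\ge\eta,\\
+(1-\eta) & \text{if } |m_{k-1}|<\eta \text{ and } q_k\le m_{k-1},\\
-(1-\eta) & \text{if } |m_{k-1}|<\eta \text{ and } q_k> m_{k-1}.
\end{cases}
$$

Thus $m_k=(x_1+\dots+x_k)/(k+a)$ is a shrunken running average, which stops for good once it leaves $(-\eta,\eta)$.

The outcomes are admissible. Both $|x_k|$ and $|m_k|$ are at most $|m_{k-1}|+|d_k|$. This is less than $\eta+(1-\eta)=1$ if $d_k\ne0$, and less than $1$ by induction if $d_k=0$.

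### 3.2. Loss of the Sequential Regressor

We have $x_k-q_k=d_k+(m_{k-1}-q_k)$, and the two summands never have opposite signs. Hence

$$
\sum_{k=1}^N(x_k-q_k)^2\ \ge\ \sum_{k=1}^N d_k^2. \tag{5}
$$

### 3.3. Loss of the Batch Regressor

Choose $m=m_N$. Expanding the squares shows that, for $b>0$,

$$
(v+d)^2=d^2-\frac{d^2}{b}+b\left(v+\frac db\right)^2-(b-1)v^2 .
$$

With $v=m_{k-1}-m$, $d=d_k$ and $b=k+a$, this reads

$$
(x_k-m)^2=d_k^2-\frac{d_k^2}{k+a}+(k+a)(m_k-m)^2-(k-1+a)(m_{k-1}-m)^2. \tag{6}
$$

Summed over $k$, the last two terms telescope to $-am_N^2$. Subtracting the sum from (5) gives

$$
\rho\ \ge\ a\,m_N^2+\sum_{k=1}^N\frac{d_k^2}{k+a}. \tag{7}
$$

One of these two nonnegative terms is always large enough.

*If some $d_k$ is zero,* the average has stopped, so $|m_N|\ge\eta$. Since $r\ge\ln r$ for $r>0$,

$$
\rho\ \ge\ a\eta^2=\frac{(N+1)^\eta}{\eta}\ \ge\ \ln(N+1).
$$

*If no $d_k$ is zero,* then $d_k^2=(1-\eta)^2$ for every $k$. Since $a\ge1$,

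$$
\sum_{k=1}^N\frac1{k+a}\ \ge\ \ln\frac{N+1+a}{1+a}\ \ge\ \ln\frac{N+1}{2a}. \tag{8}
$$

Substituting the value of $a$ gives $\rho\ge(1-\eta)^3\ln(N+1)-\ln(2/\eta^3)$.

Because $(1-\eta)^3\ge1-\epsilon$ and $2/\eta^3=54/\epsilon^3$, Eq. (3) holds in both cases. This proves the lemma and Theorem 1. ∎

## 4. LOWER BOUND FOR P-TH ORDER REGRESSION

### 4.1. Concentric Regions

For general $p$, the regions in [1] are concentric around the origin. The property used there, and here, is that for each $j$ there is a $y_j$ with $0<|y_j|<A_y$ such that $\mathcal R_j$ contains $y_j\underline e_1,\dots,y_j\underline e_p$, where the $\underline e_i$ are the coordinate vectors.

**Theorem 2:** *For concentric regions, all $n\ge1$ and $0<\epsilon\le1$,*

$$
\frac{V_n}{n}\ \ge\ \frac{pJA_x^2(1-\epsilon)}{n}\ln\left(\frac nJ\right)-\frac Gn, \tag{9}
$$

*with $G=pJA_x^2\ln(54p/\epsilon^3)$.*

*Proof.* Build $y^n$ from blocks $(y_j,0,\dots,0)$ of length $p$, with $j$ cycling through $1,\dots,J$. Then $\underline y[t]$ cycles through the $pJ$ vectors $y_j\underline e_i$. On $y_j\underline e_i$ the batch regressor outputs $y_j$ times the $i$-th entry of $\underline w_j$, so its $pJ$ outputs can be chosen freely. Apply the lemma to each of these vectors, with $N+1>n/(pJ)$, and add the results. ∎

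Both theorems of [1] are now proved.

### 4.2. General Regions

The vector form of the same argument shows that the shape of the regions affects only $G$.

**Theorem 3:** *Suppose that each region contains $p$ linearly independent vectors of $(-A_y,A_y)^p$. Then (9) holds for all $n\ge1$ and $0<\epsilon\le1$, with $G$ depending only on $\epsilon$, $A_x$ and the partition.*

*Proof.* Let $D=pJ$. Concatenate the $D$ given vectors, each with its entries reversed, and append $p-1$ zeros. Let $y^n$ repeat this word, whose length we call $P$. Then $\underline y[t]$ has period $P$ and passes through all the given vectors.

Let $z_t\in\mathbb R^D$ consist of $J$ blocks, with $\underline y[t]/(A_y\sqrt p)$ in block $s[t]$ and zeros elsewhere. Then $\|z_t\|\le1$, and the batch regressors are exactly the sequences $u^{\mathrm T}z_t$ with $u\in\mathbb R^D$. The $z_t$ of one period span $\mathbb R^D$, so

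$$
M:=\sum_{t=1}^Pz_tz_t^{\mathrm T}\succeq\lambda I\quad\text{for some }\lambda\in(0,1].
$$

Put $\eta=\epsilon/3$, $a=Dn^\eta/\eta^3$, $B_t=aI+\sum_{k=1}^tz_kz_k^{\mathrm T}$ and $h_t=z_t^{\mathrm T}B_t^{-1}z_t$. Replace (4) by

$$
u_0=0,\qquad x[t]=u_{t-1}^{\mathrm T}z_t+d_t,\qquad u_t=u_{t-1}+d_tB_t^{-1}z_t. \tag{10}
$$

Here $d_t=0$ if $\|u_{t-1}\|\ge\eta$. Otherwise $d_t=\pm(1-\eta)$, with the sign chosen so that $d_t(u_{t-1}^{\mathrm T}z_t-\tilde x_q[t])\ge0$. Since $B_t\succeq I$, both $|x[t]|$ and $\|u_t\|$ are at most $\|u_{t-1}\|+|d_t|$, which is less than $1$ as before. The sequential loss is again at least $\sum_td_t^2$.

Write $v_t=u_t-u_n$. Expanding $v_t^{\mathrm T}B_tv_t$, with $v_t=v_{t-1}+d_tB_t^{-1}z_t$ and $B_t=B_{t-1}+z_tz_t^{\mathrm T}$, gives

$$
(x[t]-u_n^{\mathrm T}z_t)^2=d_t^2-h_td_t^2+v_t^{\mathrm T}B_tv_t-v_{t-1}^{\mathrm T}B_{t-1}v_{t-1}. \tag{11}
$$

Summing over $t$, the regret is at least $a\|u_n\|^2+\sum_th_td_t^2$.

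If some $d_t$ is zero, this is at least $a\eta^2\ge D\ln n$. Otherwise it is at least $(1-\eta)^2\sum_th_t$. During the $k$-th period, $B_t\preceq aI+kM\preceq(k+a/\lambda)M$. The $h_t$ of a complete $k$-th period therefore add up to at least

$$
\frac{\operatorname{tr}(M^{-1}M)}{k+a/\lambda}=\frac{D}{k+a/\lambda}.
$$

Applying (8), with $\lfloor n/P\rfloor$ and $a/\lambda$ in place of $N$ and $a$, yields $\sum_th_t\ge D\ln\frac{\lambda n}{2aP}$. In both cases the regret is at least

$$
D(1-\epsilon)\ln n-D\ln\frac{54DP}{\lambda\epsilon^3},
$$

which implies (9). ∎

## 5. A NUMERICAL EXAMPLE

Eq. (7) holds for every $a\ge1$, so it can be checked by hand on small values. Take $\eta=1/3$, $a=2$, $N=3$ and the regressor $q_k=m_{k-1}$. The outcomes are $2/3,\ 8/9,\ 7/18$ and the averages are $2/9,\ 7/18,\ 7/18$, so the rule stops after two steps. The sequential loss is $288/324$, and the loss of the constant $7/18$ is $106/324$. Their difference, $182/324$, equals the right side of (7), which is $98/324+84/324$.

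## 6. CONCLUSIONS

The lower bounds of [1] follow from the single inequality (7). Either the running average stays near zero and the regret grows as a harmonic sum, or it moves away and the ridge penalty alone supplies the regret. The same argument covers every partition whose regions have nonempty interior. It does not aim at the second-order term in $n$, on which [3, 4] give finer information than either [1] or this note.
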